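# Certifying any pure state or gate with $O(\sqrt d)$ nonadaptive local measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo certification estimates the fidelity of an $n$-qubit device to its ideal description using local measurements. In the worst case it takes about $d=2^n$ runs for a state and $d^2$ runs for a gate. Random Pauli bases have recently lowered the cost for states to $O(d^{0.7716})$. We prove that, at any fixed accuracy, $O(\sqrt d)$ runs suffice for every pure state and for every unitary gate. Each run measures the qubits separately, along axes chosen before the experiment starts, and nothing is assumed about the errors of the device. This cost is exponentially below what Pauli measurements can achieve, even adaptively. The main step splits any pure state into subexponentially many pieces, each suited to its own ensemble of product measurements.

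---

The fidelity to a theoretical target is the usual figure of merit for a quantum device. Da Silva, Landon-Cardinal and Poulin [1], and independently Flammia and Liu [2], showed how to estimate it by measuring a few randomly selected Pauli operators. The number of operators does not depend on the system size. Each must be measured many times, however, and a general target consumes about $d=2^n$ copies of the state. If every measurement returns only the sign of a Pauli operator, this cost is optimal up to logarithms [3].

An experiment that reads each qubit separately produces $n$ bits per run, and it pays to keep them all. Acharya *et al.* [5] proved that classical shadows [4] with random Pauli bases need only $O(d^{0.9675})$ copies. The best worst-case bound we know in the literature is $O(d^{0.7716})$, reported by Senge [6] together with a lower bound $\Omega(d^{0.2924})$ for Pauli measurements.

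Polynomial costs are known for related tasks. They hold for typical targets at fixed fidelity thresholds [7,8]. With adaptive measurements they hold for all targets, provided that only states of infidelity $O(1/n)$ must be accepted [9]. Without adaptivity, some targets require $d^{\Omega(1)}$ copies even for this easier task [9]. For nonadaptive schemes, the question is therefore the value of the exponent.

In this Letter we bring the exponent below $1/2$. The results, compared with earlier work in Table I, are as follows. *(1)* The fidelity to any pure state can be estimated to accuracy $\epsilon$ from $O(\sqrt d/\epsilon^2)$ copies, for all $\epsilon$ down to a threshold exponentially small in $n$. *(2)* The same bound holds for the average fidelity of any unitary gate, in place of $O(d^2/\epsilon^2)$. *(3)* Pauli measurements cannot reach this cost, although they can attain the bound of Ref. [6] with a number of settings independent of $n$.

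| Scheme | Measurements | Settings | Runs (states) | Runs (gates) |
|---|---|---|---|---|
| Refs. [1,2] | Pauli operators | $O(1)$ | $O(d)$ | $O(d^2)$ |
| Ref. [5] | Pauli bases | one per run | $O(d^{0.9675})$ | |
| Ref. [6] | Pauli bases | one per run | $O(d^{0.7716})$ | |
| **Theorem 1, Corollary 1** | product bases | one per run | $O(\sqrt d)$ | $O(\sqrt d)$ |
| Proposition 1 | Pauli bases | $O(1)$ | $O(d^{0.7716})$ | |
| Proposition 2 | Pauli bases | any number | $\Omega(d^{0.584})$ | |

*Table I. Worst-case cost of fidelity estimation at fixed accuracy and confidence.*

We first describe the scheme for states, then turn to gates and to Pauli measurements. Formal statements and complete proofs are in the appendices.

*State certification with tilted measurements*—Let $\hat\rho$ be the pure target, $\hat\sigma$ the experimental state, and $F=\operatorname{tr}\hat\rho\hat\sigma$. Write $\hat{\mathbf s}$ for the vector of Pauli matrices. A *field* $z=(z_1,\dots,z_n)$ assigns a unit vector in $\mathbb R^3$ to each qubit.

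In the *$z$-tilted measurement*, each qubit $i$ is measured along an independent random axis. With probability $7/8$ the axis is uniform on the sphere. With probability $1/8$ it is uniform on the great circle orthogonal to $z_i$.

Complete each $z_i$ to an orthonormal frame $(x_i,y_i,z_i)$, and put $\hat X_i=x_i\cdot\hat{\mathbf s}$, $\hat Y_i=y_i\cdot\hat{\mathbf s}$, $\hat Z_i=z_i\cdot\hat{\mathbf s}$. A *$z$-string* is a tensor product of these operators and identities. Its *excess* is the number of factors $\hat Z$ minus the number of identity factors.

The scheme rests on two facts. First, an operator of unit Hilbert–Schmidt norm whose $z$-strings have no positive excess can be estimated with variance at most $2(24/17)^n$, whatever $\hat\sigma$ is. Note that $24/17<\sqrt2$. Second, up to an exponentially small remainder, every pure state is a short sum of operators, each having almost no positive excess for a suitable field. The experiment picks one term at random and performs the corresponding tilted measurement.

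The second fact is the main new ingredient. It uses purity in an essential way: the ket and the bra of $\hat\rho$ behave as independent systems. The excess is a sum of correlations between their spin components orthogonal to $z_i$. These correlations have mean zero when $z_i$ points along the mean spin of the ket, and conditioning on a few qubits controls their fluctuations.

Several tools come from earlier work. Conditioning on a few sites is the idea of correlation rounding [10,11]. Measurement axes biased according to the observable appear in Ref. [12]. Our variance bound uses state-dependent data processing [13], minimax design of the estimator as in Ref. [14], and an induction over subsystems similar to that of Ref. [15].

The result has two limitations.

**C1.** It concerns the number of runs. The decomposition and the estimator are not claimed to be efficiently computable, and each run uses a fresh setting.

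**C2.** It is asymptotic. The constants in our proof are far too large for present experiments, and we do not claim that the exponent is optimal.

*Process certification*—Treating the Choi state of a gate as a $2n$-qubit target would square the cost. This can be avoided because the input of the gate is chosen by the experimenter. An identity underlying the Pauli error estimation method of Flammia and O'Donnell [16] expresses the gate fidelity as a rapidly converging sum of fidelities between $n$-qubit states. Applying the state scheme to these terms certifies any unitary with $O(\sqrt d)$ uses, product inputs and no ancillas.

*Pauli measurements*—Axes other than the Pauli axes are necessary for these bounds. Adding white noise to the cat state of Ref. [6] raises the lower bound for Pauli measurements from order $(3/2)^{n/2}$ to order $(3/2)^n$.

Pauli bases remain useful when changing the setting is expensive. Mixing the relevance distribution of Ref. [1] with the uniform distribution keeps the $O(1/\epsilon^2)$ settings of that work, while lowering the number of copies to that of Ref. [6].

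## Appendix A: Statistical bound for tilted measurements

A scheme is *local and nonadaptive* if each copy is measured in a product of single-qubit orthonormal bases, all drawn before any outcome is seen. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Theorem 1.** *Fix $v>24/17$, for instance $v=\sqrt2$. There are constants $C,c>0$, depending only on $v$, with the following property. For every pure $n$-qubit state $\hat\rho$, every $0<\delta<1/2$ and every $e^{-cn}\le\epsilon\le1$, there is a local nonadaptive scheme using*

$$N\le C\,v^n\,\epsilon^{-2}\log(1/\delta)$$

*copies whose output $\bar F$ satisfies*

$$\Pr\big(|F-\bar F|\ge\epsilon\big)\le\delta$$

*for every state $\hat\sigma$. Moreover, for some absolute constant $v_0<3/2$, the conclusion with $v=v_0$ holds for all $0<\epsilon\le1$.*

The proof uses two lemmas, established in Appendices B and C. The operators in them need not be Hermitian.

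**Lemma 1.** *(a) Let $\hat A$ be a linear combination of $z$-strings of excess at most $m$. There is a bounded function $g$ of the axes and outcomes of the $z$-tilted measurement such that, for every state $\hat\sigma$,*

$$\mathbb E\,g=\operatorname{tr}\hat A\hat\sigma,\qquad \mathbb E|g|^2\le2\left(\tfrac{24}{17}\right)^n\left(\tfrac{17}{14}\right)^m\|\hat A\|_2^2 .$$

*(b) For arbitrary $\hat A$ and uniformly random axes, the same holds with the bound $2(3/2)^n\|\hat A\|_2^2$.*

**Lemma 2.** *For every $0<\gamma\le1$ there are $\kappa>0$ and $n_0$ such that every pure state of $n\ge n_0$ qubits has a decomposition*

$$\hat\rho=\sum_{j=1}^J\hat A_j+\hat R,\qquad J\le e^{\gamma n},\quad\|\hat A_j\|_2\le1,\quad\|\hat R\|_2\le e^{-\kappa n},$$

*where each $\hat A_j$ is a linear combination of $z^{(j)}$-strings of excess at most $2\gamma n$, for some field $z^{(j)}$.*

*Proof of Theorem 1.* Recall the median-of-means bound. If a real random variable has variance at most $V$, then $O((1+V/\epsilon^2)\log(1/\delta))$ independent samples determine its mean with error below $\epsilon/2$, except with probability $\delta$.

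Choose $0<\gamma\le1$ with $(24/17)e^{5\gamma}\le v$, and take $\kappa$ from Lemma 2. For $n$ below any fixed constant, Lemma 1(b) applied to $\hat\rho$ proves the theorem after enlarging $C$. We may therefore assume that $n$ is large.

Let $g_j$ be the function that Lemma 1(a) assigns to $\hat A_j$. In each run, draw $j$ uniformly, perform the $z^{(j)}$-tilted measurement, and record $G=J\operatorname{Re}g_j$. Then $\mathbb E\,G=F-\operatorname{Re}\operatorname{tr}\hat R\hat\sigma$. Since $\|\hat\sigma\|_2\le1$ and $(17/14)^2<e$,

$$|\mathbb E\,G-F|\le e^{-\kappa n},\qquad \mathbb E\,G^2\le2\left(\tfrac{24}{17}\right)^ne^{3\gamma n}\le2v^n. \tag{1}$$

With $c=\kappa/2$, the bias is at most $\epsilon/2$ for large $n$. The median of means gives the first claim.

For the second claim, take $v=\sqrt2$ and estimate $\operatorname{Re}\operatorname{tr}\hat R\hat\sigma$ separately by Lemma 1(b). This removes the bias, and the new estimator has second moment at most $2(3/2)^ne^{-2\kappa n}$. Allowing each of the two estimates failure probability $\delta/2$ proves the claim with $v_0=\max\{\sqrt2,\tfrac32e^{-2\kappa}\}$. ∎

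### Extension to unitary gates

From here on, $\mathcal A=\{\pm e_1,\pm e_2,\pm e_3\}$ denotes the six coordinate directions.

**Corollary 1.** *Fix $v>24/17$. There are $C,c>0$ such that the following holds for every $n$-qubit unitary channel $\mathcal U$, every $0<\delta<1/2$ and every $e^{-cn}\le\epsilon\le1$. The average output fidelity between $\mathcal U$ and an arbitrary channel $\widetilde{\mathcal U}$ can be estimated to accuracy $\epsilon$, with failure probability at most $\delta$, from $Cv^n\epsilon^{-2}\log(1/\delta)$ uses of $\widetilde{\mathcal U}$. The inputs are product states and the outputs are measured in product bases, all chosen in advance.*

*Proof.* The average output fidelity is $(dF_e+1)/(d+1)$, where $F_e$ is the fidelity of the Choi states [17]. It suffices to estimate

$$F_e=d^{-3}\sum_P\operatorname{tr}\big[\mathcal U(\hat P)\,\widetilde{\mathcal U}(\hat P)\big],$$

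where $\hat P$ runs over Pauli strings.

For $a\in\mathcal A^n$ let $\hat\pi_a=\bigotimes_i(\hat I+a_i\cdot\hat{\mathbf s})/2$. Let $a^S$ be $a$ with the vectors at the sites in $S$ reversed, and put

$$\hat D_a=\sum_{S\subseteq\{1,\dots,n\}}\left(-\tfrac12\right)^{|S|}\hat\pi_{a^S}=\bigotimes_i\frac{\hat I+3a_i\cdot\hat{\mathbf s}}4 .$$

For uniform $a$, averaging qubit by qubit gives $\mathbb E_a\hat D_a\otimes\hat\pi_a=d^{-3}\sum_P\hat P\otimes\hat P$. Hence

$$F_e=\mathbb E_a\sum_S\left(-\tfrac12\right)^{|S|}\operatorname{tr}\big[\mathcal U(\hat\pi_{a^S})\,\widetilde{\mathcal U}(\hat\pi_a)\big].$$

For fixed $a$, these traces are nonnegative and sum to one. Keeping only the sets with $|S|\le k=\lceil\log_2(2/\epsilon)\rceil$ therefore changes the sum by at most $\epsilon/4$. Let $B$ be the number of sets kept.

In each run, draw $a$ and one of these sets $S$ uniformly, and send $\hat\pi_a$ through the device. Apply the estimator $G$ of Eq. (1) for the pure target $\mathcal U(\hat\pi_{a^S})$, and record $B(-\frac12)^{|S|}G$. The bias is at most $\epsilon/4+Be^{-\kappa n}$, and the second moment is at most $2B^2(24/17)^ne^{3\gamma n}$.

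Now $k\le2cn+2$, and $B\le(en/k)^k$ for $k\le n$. For small enough $c$ and large $n$, it follows that $B\le\min\{e^{\gamma n},e^{\kappa n/2}\}$ and $e^{-\kappa n/2}\le\epsilon/4$. The bias is then at most $\epsilon/2$ and the second moment at most $2v^n$, so the median of means applies. For bounded $n$, keep all sets $S$ and use Lemma 1(b). ∎

## Appendix B: Fluctuations of a tilted measurement

This appendix proves Lemma 1. Let $\mu$ be the product distribution of the axes. If qubit $i$ is measured along $b_i$ with outcome $\pm1$, we record $a_i=\pm b_i$. For any operator $\hat\Delta$ define

$$\Delta(a)=\operatorname{tr}\Big[\hat\Delta\bigotimes_i(\hat I+a_i\cdot\hat{\mathbf s})\Big].$$

Each factor of $\mu$ is invariant under $a_i\to-a_i$, so the record $a$ has density $\sigma(a)$ with respect to $\mu$.

### An inequality for one qubit

Define the weights

$$(f_I,f_X,f_Y,f_Z)=\begin{cases}\left(\frac49,\frac13,\frac13,\frac13\right)&\text{for the sphere,}\\[2pt]\left(\frac13,\frac12,\frac12,0\right)&\text{for the circle orthogonal to }z,\\[2pt]\left(\frac{31}{72},\frac{17}{48},\frac{17}{48},\frac7{24}\right)&\text{for the tilted distribution.}\end{cases}$$

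We claim that in each case, for $r\in\mathbb R^3$ with $|r|<1$, $u_I\in\mathbb C$, and $u=(u_X,u_Y,u_Z)\in\mathbb C^3$ written in the local frame,

$$\int\frac{|u_I+u\cdot a|^2}{1+r\cdot a}\,d\mu(a)\ \ge\sum_{Q\in\{I,X,Y,Z\}}f_Q|u_Q|^2. \tag{2}$$

The third case is $7/8$ of the first plus $1/8$ of the second. Real and imaginary parts separate. We may thus take the $u_Q$ real and $a$ uniform on the unit sphere of $\mathbb R^p$, with $p=3$ or $2$. For $p=2$, replace $r$ and $u$ by their projections on the plane.

Put $x=r\cdot a$ and $y=u\cdot a$. Averaging the integrand over $\pm a$ gives

$$\frac{u_I^2+y^2-2u_Ixy}{1-x^2}=y^2+\frac{(u_I-xy)^2}{1-x^2}\ \ge\ y^2+(u_I-xy)^2 .$$

The moments of the sphere are $\mathbb E\,y^2=|u|^2/p$, $\mathbb E\,xy=r\cdot u/p$, and

$$\mathbb E\,x^2y^2=\frac{|r|^2|u|^2+2(r\cdot u)^2}{p(p+2)}\ \ge\ \frac{3p}{p+2}(\mathbb E\,xy)^2 .$$

Writing $t=\mathbb E\,xy$ and minimizing over $t$, we find

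$$\mathbb E(u_I-xy)^2\ \ge\ u_I^2-2u_It+\frac{3p}{p+2}t^2\ \ge\ \Big(1-\frac{p+2}{3p}\Big)u_I^2 .$$

The last coefficient is $4/9$ for $p=3$ and $1/3$ for $p=2$. This proves Eq. (2).

### Extension to many qubits

For a $z$-string $\hat P$, let $f_P$ be the product of the weights of its factors. For every positive definite state $\hat\sigma$ and every operator $\hat\Delta$,

$$\int\frac{|\Delta(a)|^2}{\sigma(a)}\,d\mu(a)\ \ge\ \sum_Pf_P\,|\operatorname{tr}\hat P\hat\Delta|^2. \tag{3}$$

We prove this by induction, the case $n=0$ being trivial. Fix $a'=(a_1,\dots,a_{n-1})$ and let $\hat\sigma'=\operatorname{tr}_n\hat\sigma$. Then $\sigma(a)=\sigma'(a')(1+r\cdot a_n)$ for a vector $r$ depending on $a'$, and $|r|<1$ because $\hat\sigma>0$. Likewise $\Delta(a)=u_I+u\cdot a_n$, where $u_Q=\Delta_Q(a')$ and $\hat\Delta_Q=\operatorname{tr}_n(\hat Q_n\hat\Delta)$.

By Eq. (2), the integral over $a_n$ is at least $\sum_Qf_Q|\Delta_Q(a')|^2/\sigma'(a')$. The induction hypothesis, applied to the four operators $\hat\Delta_Q$, gives Eq. (3).

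### One estimator for all experimental states

Let $\mu$ be tilted or uniform, so that every $f_P$ is positive. Write $\hat A=\sum_P\alpha_P\hat P\ne0$ and put $V=\sum_P|\alpha_P|^2/f_P$. Let $\mathcal G$ be the convex set of bounded measurable functions $g$ satisfying

$$\int g(a)\Delta(a)\,d\mu(a)=\operatorname{tr}\hat A\hat\Delta\quad\text{for all }\hat\Delta .$$

Every member of $\mathcal G$ is unbiased on every state.

Fix a state $\hat\sigma>0$. By Eq. (3), the expression $\int\overline{\Gamma(a)}\Delta(a)/\sigma(a)\,d\mu$ defines an inner product on operators. By Eq. (3) and the Cauchy–Schwarz inequality, the functional $\hat\Delta\mapsto\operatorname{tr}\hat A\hat\Delta$ has norm at most $\sqrt V$ for this inner product. Let $\hat\Gamma$ represent it. Then $g=\overline{\Gamma(a)}/\sigma(a)$ belongs to $\mathcal G$ and satisfies $\int|g|^2\sigma\,d\mu\le V$.

For an arbitrary state $\hat\sigma$, the same argument applied to $\frac23\hat\sigma+\frac13\hat I/d$ gives a function $g\in\mathcal G$ with $\int|g|^2\sigma\,d\mu\le\frac32V$.

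This integral is convex in $g$. It is linear and continuous in $\hat\sigma$, which ranges over a compact convex set. Under these conditions, Fan's minimax theorem [18] allows the two optimizations to be exchanged:

$$\inf_{g\in\mathcal G}\max_{\hat\sigma}\int|g|^2\sigma\,d\mu=\max_{\hat\sigma}\inf_{g\in\mathcal G}\int|g|^2\sigma\,d\mu\le\tfrac32V .$$

Hence a single $g\in\mathcal G$ has second moment at most $2V$ on all states.

It remains to bound $V$, using $\sum_P|\alpha_P|^2=2^{-n}\|\hat A\|_2^2$. For uniform axes $f_P\ge3^{-n}$, which gives part (b). For the tilted distribution,

$$\frac{f_Z}{f_X}=\frac{14}{17},\qquad\frac{f_I}{f_X}=\frac{62}{51}>\frac{17}{14}.$$

A string of excess at most $m$ therefore has $f_P\ge(17/48)^n(14/17)^m$, which gives part (a). ∎

## Appendix C: Splitting a pure state

This appendix proves Lemma 2. We first construct a short list of fields by a classical argument, then turn the list into a decomposition of $\hat\rho$.

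### A short list of fields

For a unit vector $w$ and $u,u'\in\mathbb R^3$, put

$$h_w(u,u')=-\tfrac92\big[u\cdot u'-(u\cdot w)(u'\cdot w)\big].$$

This function is bilinear, vanishes when $u$ is a multiple of $w$, and satisfies $|h_w|\le9/2$ on unit vectors. For $a,a'\in\mathcal A^n$ and a field $z$, let $S_z(a,a')=\sum_ih_{z_i}(a_i,a_i')$.

**Lemma 3.** *Let $a$ and $a'$ be independent random elements of $\mathcal A^n$, each with an arbitrary distribution. For every integer $T\ge1$ and every $\gamma>0$, there is a deterministic list of at most $6^T$ fields such that*

$$\Pr\big[S_z(a,a')>\gamma n\text{ for every }z\text{ in the list}\big]\le2e^{-\gamma^2T/162}.$$

*Proof.* Draw sites $i_1,\dots,i_T$ uniformly, independently of each other and of $(a,a')$. For each $t$ and $i$, let $z_i^t$ be the direction of

$$\mathbb E\big[a_i\mid i_1,\dots,i_{t-1},\,a_{i_1},\dots,a_{i_{t-1}}\big],$$

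or $e_3$ if this vector vanishes. Set $W_t=h_{z^t_{i_t}}(a_{i_t},a'_{i_t})$.

We study $W_t$ in two filtrations. At time $t$, the first contains $a'$, the sites $i_1,\dots,i_t$, and the values $a_{i_1},\dots,a_{i_t}$. The pair $(a',i_t)$ is independent of $a$ and of the earlier sites. Thus, given the past and $i_t$, the mean of $a_{i_t}$ is a multiple of $z^t_{i_t}$. By bilinearity, the $W_t$ are martingale differences.

At time $t$, the second filtration contains all of $a$ and $a'$, and the sites $i_1,\dots,i_t$. Here $z^t$ is known at time $t-1$ while $i_t$ is still uniform. Thus the $S_{z^t}/n-W_t$ are martingale differences.

In both cases each difference lies, given the past, in an interval of length $9$. The Azuma–Hoeffding inequality [19] bounds the probability that such a sum reaches $x$ by $e^{-2x^2/(81T)}$. Take $x=\gamma T/2$ and add the two sums. Except with probability $2e^{-\gamma^2T/162}$,

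$$\sum_{t=1}^TS_{z^t}(a,a')/n<\gamma T,$$

and then $S_{z^t}<\gamma n$ for some $t$.

By averaging, this probability bound holds for some fixed choice of the sites. For that choice, $z^t$ takes at most $6^{t-1}$ values. All these values, for $t=1,\dots,T$, form the list. ∎

### From fields to operators

Regard operators as vectors with the Hilbert–Schmidt inner product. Positivity, order and norms of superoperators will refer to this Hilbert space. For $a,a'\in\mathcal A^n$ define

$$\hat E_a=\bigotimes_i\frac{\hat I+a_i\cdot\hat{\mathbf s}}6,\qquad\mathcal E_{a,a'}(\hat A)=\hat E_a\hat A\hat E_{a'} .$$

The $\mathcal E_{a,a'}$ are positive, sum to the identity, and are tensor products over the qubits. Because $\hat\rho$ is pure,

$$\langle\hat\rho,\mathcal E_{a,a'}\hat\rho\rangle=p(a)\,p(a'),\qquad p(a)=\operatorname{tr}\hat\rho\hat E_a. \tag{4}$$

Apply Lemma 3 to two independent samples from $p$, with $T=\lfloor\gamma^2n/700\rfloor$. This gives fields $z^{(1)},\dots,z^{(J)}$, where

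$$J\le6^T\le e^{\gamma^2n/390}\le e^{\gamma n}.$$

Let $\Omega_j$ be the set of pairs $(a,a')$ for which $j$ is the first index with $S_{z^{(j)}}\le\gamma n$. Let $\Omega_0$ contain the remaining pairs. Define

$$\mathcal M_j=\sum_{(a,a')\in\Omega_j}\mathcal E_{a,a'} .$$

Then $0\le\mathcal M_j\le1$ and $\sum_{j=0}^J\mathcal M_j=1$. Equation (4) and Lemma 3 give

$$\|\mathcal M_0\hat\rho\|_2^2\le\langle\hat\rho,\mathcal M_0\hat\rho\rangle\le2e^{-\gamma^2T/162}. \tag{5}$$

Fix $j\ge1$ and write $z=z^{(j)}$. On one qubit, $\sum_{u\in\mathcal A}3(u\cdot w)\hat E_u=w\cdot\hat{\mathbf s}$ for every vector $w$. Consequently the one-qubit superoperator

$$\mathcal H_i=\sum_{u,u'\in\mathcal A}h_{z_i}(u,u')\,\mathcal E_{u,u'}$$

acts as

$$\mathcal H_i(\hat A)=-\tfrac12\big(\hat X_i\hat A\hat X_i+\hat Y_i\hat A\hat Y_i\big).$$

Its eigenvalues on $\hat I,\hat X_i,\hat Y_i,\hat Z_i$ are $-1,0,0,1$. Hence $\mathcal H=\sum_i\mathcal H_i$ multiplies each $z$-string by its excess.

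Take $\lambda=\gamma/42$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $h^2\le21$,

$$\sum_{u,u'}e^{-\lambda h_{z_i}(u,u')}\mathcal E_{u,u'}\ \le\ 1-\lambda\mathcal H_i+21\lambda^2\ \le\ e^{-\lambda\mathcal H_i+21\lambda^2}.$$

The indicator of $\Omega_j$ is at most $e^{\lambda(\gamma n-S_z)}$, and tensor products preserve inequalities between positive operators. Therefore

$$\mathcal M_j\ \le\ \sum_{a,a'}e^{\lambda(\gamma n-S_z(a,a'))}\mathcal E_{a,a'}\ \le\ \exp\big(\lambda\gamma n+21\lambda^2n-\lambda\mathcal H\big).$$

Let $\Pi_j$ be the orthogonal projector onto the span of the $z$-strings of excess greater than $2\gamma n$. Using $\mathcal M_j^2\le\mathcal M_j$, we obtain

$$\|\Pi_j\mathcal M_j\|^2\le\|\Pi_j\mathcal M_j\Pi_j\|\le e^{-\lambda\gamma n+21\lambda^2n}=e^{-\gamma^2n/84}. \tag{6}$$

Finally, set

$$\hat A_j=(1-\Pi_j)\mathcal M_j\hat\rho,\qquad\hat R=\mathcal M_0\hat\rho+\sum_{j=1}^J\Pi_j\mathcal M_j\hat\rho .$$

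These operators sum to $\hat\rho$. Each $\hat A_j$ has norm at most one and contains only strings of excess at most $2\gamma n$. By Eqs. (5) and (6),

$$\|\hat R\|_2\le\sqrt2\,e^{-\gamma^2T/324}+e^{\gamma^2n/390-\gamma^2n/168}.$$

Both terms decay exponentially in $n$, at rates depending only on $\gamma$. This proves Lemma 2. ∎

## Appendix D: Bounds for Pauli measurements

### A constant number of settings

**Proposition 1.** *For every pure target there is a nonadaptive scheme with $N_1$ Pauli bases, each measured $N_2$ times, such that for every $\hat\sigma$,*

$$\Pr\big(|F-\bar F|\ge\epsilon\big)\le\frac2{N_1\epsilon^2}\left[1+\frac{(1+1/\sqrt2)^n}{N_2}\right].$$

Since $(1+1/\sqrt2)^n\le d^{0.7716}$, the number of copies matches Ref. [6]. Only its combination with $N_1=O(1/\epsilon^2)$ is new.

*Proof.* Let $\rho_P=\operatorname{tr}\hat\rho\hat P$ and $\sigma_P=\operatorname{tr}\hat\sigma\hat P$, and let $|P|$ count the nonidentity factors of a Pauli string. For a basis $b\in\{X,Y,Z\}^n$, write $P\preceq b$ if these factors agree with $b$. Define

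$$\hat B_b=\sum_{P\preceq b}3^{|P|-n}\frac{\rho_P}d\hat P,\qquad q_1(b)=\sum_{P\preceq b}3^{|P|-n}\frac{\rho_P^2}d,\qquad q(b)=\frac{q_1(b)+3^{-n}}2 .$$

Each $P$ is compatible with $3^{n-|P|}$ bases. Hence $\sum_b\hat B_b=\hat\rho$, and $q$ is a probability distribution. Draw $N_1$ bases from $q$, measure $\hat B_b/q(b)$ on $N_2$ copies for each, and average the results. This estimate is unbiased, and

$$\operatorname{Var}\bar F\le\frac1{N_1}\sum_b\frac{(\operatorname{tr}\hat\sigma\hat B_b)^2}{q(b)}+\frac1{N_1N_2}\sum_b\frac{\operatorname{tr}\hat\sigma\hat B_b^2}{q(b)} .$$

By the Cauchy–Schwarz inequality, $(\operatorname{tr}\hat\sigma\hat B_b)^2\le q_1(b)\sum_{P\preceq b}3^{|P|-n}\sigma_P^2/d$. The first sum is thus at most $2\operatorname{tr}\hat\sigma^2\le2$.

For Hermitian $\hat A=\sum_P\alpha_P\hat P$, put $\tilde A(a)=\operatorname{tr}[\hat A\bigotimes_i(\hat I+3a_i\cdot\hat{\mathbf s})/2]$. The eigenvalue of $3^n\hat B_b$ at outcome $a$ is $\tilde\rho(a)$. Since $q\ge3^{-n}/2$, the second sum is at most $2\,\mathbb E_a\,\sigma(a)\tilde\rho(a)^2$, with $a$ uniform in $\mathcal A^n$. We claim that for all $\hat\sigma\ge0$,

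$$\mathbb E_a\,\sigma(a)\tilde A(a)^2\le(2+\sqrt2)^n\operatorname{tr}\hat\sigma\sum_P\alpha_P^2. \tag{7}$$

Fix $a_1$ and apply induction to the other qubits. Their positive operator has trace $(1+r\cdot a_1)\operatorname{tr}\hat\sigma$, with $|r|\le1$. For each string on those qubits, the four coefficients $(\alpha_0,\boldsymbol\alpha)$ of $\hat A$ combine into $\alpha_0+3\boldsymbol\alpha\cdot a_1$. Equation (7) then follows from

$$\mathbb E_{a_1}(1+r\cdot a_1)(\alpha_0+3\boldsymbol\alpha\cdot a_1)^2=\alpha_0^2+2\alpha_0\,r\cdot\boldsymbol\alpha+3|\boldsymbol\alpha|^2\le(2+\sqrt2)(\alpha_0^2+|\boldsymbol\alpha|^2).$$

For $\hat A=\hat\rho$ we have $\sum_P\alpha_P^2=1/d$. Chebyshev's inequality completes the proof. ∎

### A lower bound

**Proposition 2.** *Consider schemes that measure $N$ copies one after another, each qubit along a Pauli axis, with the axes and the order of the qubits chosen adaptively. For some pure target, estimating $F$ to accuracy $\epsilon\le1/12$ with success probability $2/3$ requires $N\ge(3/2)^n/(324\epsilon^2)$.*

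*Proof.* Let $|t_\pm\rangle$ be the $n$-fold tensor powers of the qubit states with Bloch vectors $\pm(1,1,1)/\sqrt3$. Following Ref. [6], take the cat state $(|t_+\rangle+|t_-\rangle)/\sqrt2$ as the target. Put $\hat K=|t_+\rangle\langle t_-|$ and, for $|\theta|\le1/4$, consider the states

$$\hat\sigma_\theta=\tfrac14\big(|t_+\rangle\langle t_+|+|t_-\rangle\langle t_-|\big)+\frac{\hat I}{2d}+\theta(\hat K+\hat K^\dagger).$$

The fidelities of $\hat\sigma_0$ and $\hat\sigma_\theta$ differ by $\theta$. The scheme must therefore distinguish them when $\theta=3\epsilon$.

Given the earlier outcomes and the internal randomness of the scheme, each copy is measured in an orthonormal basis of products of Pauli eigenstates. Every such vector $|e\rangle$ satisfies $|\langle e|\hat K|e\rangle|^2=6^{-n}$ and $\langle e|\hat\sigma_0|e\rangle\ge1/(2d)$. The relative entropy gained from one copy is at most the $\chi^2$ divergence, which is at most

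$$d\cdot4\theta^26^{-n}\cdot2d=72\epsilon^2(2/3)^n .$$

By Pinsker's inequality, success probability $2/3$ requires total relative entropy at least $2/9$. The chain rule gives the bound on $N$. ∎
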